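# Multiple instance learning from fewer bags than instances: a time–sample tradeoff for the Gaussian query-value model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiple instance regression one label is attached to a bag of $n$ instances in $\mathbb R^d$. In the query-value model, a query direction selects an instance and a value direction labels it. Existing guarantees for this model require more than $n$ bags, while applications often provide far fewer. We study the cost of going below $n$ for independent Gaussian instances with known covariance.

Suppose the whitened query lies in a set $\mathcal Q$ covered by $N$ given balls of radius $r<1$. One softmax pass from each center, followed by validation, recovers both directions from $\tilde O(d\,n^{r^2/(2-r^2)}+\ln N)$ bags, in polynomial time per center. We prove a converse for statistical query (SQ) algorithms. For every $\mathcal Q$, thickened by $1/n$, in even dimension $d\ge8$, improving on this power of $n$ takes as many oracle calls as the covering number of $\mathcal Q$ at radius $(1+\eta)r$, up to a factor that is polynomial for fixed $\eta$.

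For unrestricted queries and $\ln n\ll d=n^{o(1)}$, the SQ cost of learning from $n^{s+o(1)}$ bags, $0<s<1$, is therefore $\big(\frac{1+s}{2s}\big)^{(1/2+o(1))d}$. For bounded queries, covariance eigenvalues $i^{-\alpha}$ and $(\ln n)^2\le d\le n$, there is a transition at $\alpha=1$. If $\alpha\ge1$, then $d\,\mathrm{polylog}\,n$ bags suffice in polynomial time. If $0<\alpha<1$, then $d\exp(\Theta((\ln n)^{1-\alpha}))$ bags are sufficient in polynomial time and necessary for polynomial SQ algorithms.

## 1. Introduction

Multiple instance learning (MIL) originated in drug activity prediction [9]. The learner sees $m$ sets of feature vectors, called bags, with one label per set, and is not told which instance produced the label. Bags can be very large. In immune repertoire classification, a bag contains hundreds of thousands of sequences from one person, while a study may enroll only hundreds of people [24].

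This paper concerns the query-value model studied by Levien [16]. A bag $X$ has instances $x_1,\dots,x_n$, and its label is
$$
h_\infty(X;q,v)=v\cdot x_{\xi(q)},\qquad \xi(q)=\operatorname{argmax}_{j\le n}\ q\cdot x_j. \tag{1.1}
$$
The query $q$ chooses the active instance and the value $v$ reads it. This is attention pooling [15] at zero temperature. When $q=v$ it is max pooling.

For Gaussian instances and aligned $q,v$, Levien shows that one EM step from a random assignment finds the correct direction once $m\gtrsim dn^2(\ln n)^6$. The dependence on $n$ arises because a random assignment picks the active instance in only one bag out of $n$. Statistically, however, the number of bags needed in MIL grows only logarithmically with $n$ [21]. The obstacle when $m\ll n$ is thus computational, and we ask how large it is.

The classical practical remedy is to restart. Diverse Density [19] and EM-DD [25] both run a local method from many initial points. We show that restarting, with a suitably tempered local step, is essentially optimal among statistical query algorithms. The number of bags determines a radius $r$, through
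$$
m\approx n^{\tau(r)},\qquad \tau(r):=\frac{r^2}{2-r^2}, \tag{1.2}
$$
where factors of $d$ and $\ln n$ are suppressed. The cost of learning is the number of balls of radius $r$ needed to cover the possible queries.

This gives the instance covariance an important role. One can always whiten the instances, as in [16], but whitening also transforms the set of plausible queries. If the spectrum decays, that set becomes easy to cover, and the polynomial dependence on $n$ disappears.

### 1.1. Organization and contributions of this paper

- Section 2 describes the model, the restarted algorithm and the statistical query oracle. Throughout, instances are independent Gaussians with known covariance.
- Section 3 computes covering numbers for two examples.
- Section 4 contains the main results. Theorem 4.3 shows that a start within radius $r$ suffices with $\tilde O(d\,n^{\tau(r)})$ bags, at every angle between query and value. Theorem 4.4 gives SQ lower bounds with the same exponent for arbitrary query classes, under mild dimension conditions. Corollaries 4.6 and 4.7 give the explicit tradeoff for unrestricted queries and the transition for power-law spectra.

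The proofs are in Appendix B.

### 1.2. Related work

**1.2.1. MIL with independent instances.** Blum and Kalai [5] learn from Boolean bag labels using a number of bags polynomial in $n$. Gupta and Saket [14] treat Gaussian regression with a uniformly random active instance, using about $dn^2$ bags. The closest result to ours is the one-step guarantee of [16]. We know of no earlier efficient guarantee for (1.1) with $m\ll n$ in growing dimension.

**1.2.2. Attention with Gaussian inputs.** Model (1.1) is a sequence multi-index model [22]. It also appears as a limit of single-location regression in [11]. The finite-sample analyses in those papers keep $n$ fixed as $d$ grows. Levien and GrandPre [17] study large bags in a different model, in which an instance is planted.

**1.2.3. Statistical queries and time–sample tradeoffs.** Our lower bound uses the average-correlation method of Feldman et al. [13]. For hidden Gaussian directions, this method is usually applied to nearly orthogonal targets [7, 8]; see also [4]. Here the relevant targets are strongly correlated, and the exact radius matters. Guessing part of a solution to strengthen the signal is familiar from planted clique [2] and sparse PCA [10]. Our local step is a tilted version of principal Hessian directions [18], with spectral clipping in the spirit of [20].

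**1.2.4. Extremal statistics and Jung's theorem.** Bounding the stability of a Gaussian maximizer by hypercontractivity is standard [6]. Jung's theorem says that a set of diameter $\sqrt2\,r$ lies in a ball of radius $r$, and it has been used in hashing [3]. Our two bounds meet because of a version of that theorem for probability measures, Lemma 4.5.

## 2. Restarted soft assignments

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms. The standard normal density, distribution function and tail are $\phi$, $\Phi$ and $\bar\Phi$. Unless stated otherwise, $c,C$ are positive absolute constants that may change between lines. We assume $n\ge3$ and $d\ge2$, and set $\mu=\sqrt{2\ln n}$.

The covering number $N(\mathcal Q,r)$ is the least number of closed Euclidean balls of radius $r$, with arbitrary centers, that cover $\mathcal Q$.

### 2.2. The model and its query class

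Let the instances be i.i.d. $\mathrm{Normal}(0,\Sigma)$, with $\Sigma$ known and invertible. Whitening replaces $x$ by $\Sigma^{-1/2}x$, the value by $\Sigma^{1/2}v$, and the query by $\Sigma^{1/2}q/\|\Sigma^{1/2}q\|$. We work in these coordinates and fix the scale of the labels, so that
$$
x_j\overset{\text{i.i.d.}}\sim \mathrm{Normal}(0,I_d),\qquad y=h_\infty(X;q^*,v^*)+\sigma Z,\qquad \|q^*\|=\|v^*\|=1. \tag{2.1}
$$
Here $Z$ is an independent standard normal and $0\le\sigma\le1$. Write
$$
v^*=\cos\theta\,q^*+\sin\theta\,\delta,\qquad \theta\in[0,\pi],
$$
where $\delta$ is a unit vector orthogonal to $q^*$.

Prior knowledge is a set $\mathcal Q\subseteq S^{d-1}$ containing $q^*$. The value is unrestricted. The risk of a predictor $\hat h$ is
$$
\mathcal R(\hat h)=\mathbb E\big(\hat h(X)-h_\infty(X;q^*,v^*)\big)^2,
$$
and $\mathcal R(q,v)$ denotes the risk of $h_\infty(\cdot\,;q,v)$.

For $0<r<1$, call a unit vector $u$ an *$r$-start* if $u\cdot q^*\ge\sqrt{1-r^2}$. If $\|z-q^*\|\le r$, then
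$$
2z\cdot q^*\ge\|z\|^2+1-r^2\ge2\|z\|\sqrt{1-r^2}.
$$
Hence the normalized centers of any cover of $\mathcal Q$ at radius $r$ include an $r$-start.

### 2.3. The algorithm

Given a start $u$, we assign softmax weights to the instances, with the denominator replaced by a constant. The inverse temperature and the pooled statistic are
$$
\lambda=\mu\,\frac{\sqrt{1-r^2}}{2-r^2},\qquad
S_u(X)=\sum_{j=1}^n e^{\lambda u\cdot x_j-\lambda^2/2}\big[(x_j-\lambda u)(x_j-\lambda u)^T-I\big]. \tag{2.2}
$$
Note that $\lambda\le\mu/2$. For a target accuracy $\varepsilon$, let
$$
\zeta=(\varepsilon/\ln n)^{C_0},\qquad K=\big(m\,\mu^6dn\,e^{\lambda^2}/\ln d\big)^{1/2},
$$
where $C_0$ is a large absolute constant.

**Algorithm 1.** Split the $m$ bags into two halves.

1. For each start $u$, form $y_kS_u(X^k)$ for the bags in the first half. Clip the eigenvalues of each matrix to $[-K,K]$ and average the results.
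2. Let $V_u$ be the plane spanned by the top and bottom eigenvectors of this average. Place a grid of spacing $\zeta$ on its unit circle. Every ordered pair of grid points is a candidate $(q,v)$.
3. Among the candidates from all starts, return the pair $(\hat q,\hat v)$ with the smallest squared error on the second half.

### 2.4. Statistical queries

The oracle $\mathrm{VSTAT}(m)$ of [13] models access to $m$ bags through averages. It receives a function $\varphi(X,y)\in[0,1]$ with mean $p$, and returns any number within
$$
\max\Big\{1/m,\ \sqrt{p(1-p)/m}\Big\}
$$
of $p$. The algorithm may choose its functions adaptively and perform unlimited computation between calls. The model includes moment methods, as well as versions of EM and gradient descent that tolerate such errors. We say *oracle call* to avoid confusion with the query vector.

An algorithm *weakly learns* a family of targets if, for every target and every legal oracle, it returns with probability at least $2/3$ a predictor satisfying
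$$
\mathcal R(\hat h)<\tfrac34\operatorname{Var}h_\infty(X;q^*,v^*).
$$
This variance is the risk of the best constant predictor. It equals $\cos^2\theta\operatorname{Var}M+\sin^2\theta$, where $M$ is the maximum of $n$ standard normals. Since $\operatorname{Var}M\asymp1/\ln n$ [6], risk $c/\ln n$ suffices for weak learning.

## 3. Examples of query classes

### 3.1. Unrestricted queries

The cap of $r$-starts has normalized surface measure between $r^{d-1}/(2d)$ and $r^{d-1}$. For the lower bound, compare the cap with its base disc. For the upper bound, note that its convex hull lies in a ball of radius $r$. Consequently
$$
N(S^{d-1},r)\ge r^{-(d-1)}. \tag{3.1}
$$
Conversely, $\lceil10d\,r^{-(d-1)}\rceil$ random unit vectors include an $r$-start with probability at least $0.99$.

### 3.2. Bounded queries and a power-law spectrum

Learned embeddings often have approximately power-law spectra [1]. Let $\Sigma$ have eigenvalues $i^{-\alpha}$, $i\le d$, with $\alpha>0$. Call a query *$B$-bounded* if, before whitening,
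$$
\|q\|^2\le B^2q^T\Sigma q.
$$
Thus scores of unit variance can be obtained with weights of norm at most $B$. In the eigenbasis of $\Sigma$, the whitened class is
$$
\mathcal Q_{\alpha,B}=\Big\{q\in S^{d-1}:\sum_i i^\alpha q_i^2\le B^2\Big\}.
$$
The following is a form of the classical entropy estimate for ellipsoids.

**Lemma 3.1.** *Let $B\ge2$ and $1\le j<d$.*

1. *The set $\mathcal Q_{\alpha,B}$ is covered by at most $(3e^{1+\alpha/2})^j$ balls of radius $\sqrt2Bj^{-\alpha/2}$. Their centers can be listed in polynomial time per center.*
2. *Covering the part of $\mathcal Q_{\alpha,B}$ supported on the first $j+1$ coordinates requires at least $e^j$ balls of radius $(j+1)^{-\alpha/2}/e$.*

## 4. Results for few bags

### 4.1. Preliminaries

We use two standard inequalities in the following forms.

*Gaussian hypercontractivity* [6]. If standard Gaussian vectors $a,a'$ are jointly Gaussian with cross-covariance $\rho I$, where $\rho\ge0$, then every measurable set $\mathcal C$ satisfies
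$$
\mathbb P(a\in\mathcal C,\ a'\in\mathcal C)\le\mathbb P(a\in\mathcal C)^{2/(1+\rho)}. \tag{4.1}
$$

*Matrix Bernstein* [23]. Let $Y_k$ be i.i.d. symmetric $d\times d$ matrices with $\|Y_k\|\le K$ and $\|\mathbb EY_k^2\|\le s^2$. With probability at least $0.95$,
$$
\Big\|\frac1m\sum_{k\le m}Y_k-\mathbb EY_1\Big\|\le C\Big(s\sqrt{\frac{\ln d}{m}}+K\frac{\ln d}{m}\Big). \tag{4.2}
$$

The expected match fraction between two unit queries is
$$
f(\rho)=\mathbb P\big(\xi(q)=\xi(q')\big),\qquad\rho=q\cdot q'.
$$

**Lemma 4.1.** *The function $f$ is nondecreasing, and $f(\rho)\le n^{-(1-\rho)/(1+\rho)}$ for $\rho\ge0$. With $\Delta=\|q-q'\|$,*
$$
\Delta^2/8\le1-f(q\cdot q')\le C\mu\sqrt\Delta.
$$

In particular, queries at distance at least $\sqrt2\,r$ select the same instance with probability at most $n^{\tau(r)}$.

### 4.2. Recovery from a nearby start

The statistic (2.2) reveals the plane containing the query and the value.

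**Lemma 4.2.** *If $u$ is an $r$-start, then*
$$
\mathbb E[yS_u]=\Gamma\Big[(\cos\theta+\omega\sin\theta)\,q^*q^{*T}+\sin\theta\,(q^*\delta^T+\delta q^{*T})\Big],
$$
*where $\Gamma>0$, $|\omega|\le5\ln n$, and*
$$
\Gamma^2\ge c\,n^{1-\tau(r)}e^{\lambda^2},\qquad
\big\|\mathbb E(yS_u)^2\big\|\le C\mu^6dn\,e^{\lambda^2}.
$$

The choice of $\lambda$ balances two effects. Increasing it puts more weight on the active instance, but also increases the variance. The squared signal-to-noise ratio has leading factor
$$
n\exp\big(-(\mu-\lambda\sqrt{1-r^2})^2-\lambda^2\big).
$$
This is maximized by the $\lambda$ in (2.2), where it equals $n^{-\tau(r)}$.

**Theorem 4.3.** *Assume (2.1), and let $0<r<1$ and $0<\varepsilon<1/2$. Suppose Algorithm 1 receives $N$ starts, at least one of which is an $r$-start, and*
$$
m\ge(\ln n/\varepsilon)^C\big(d\ln d\cdot n^{\tau(r)}+\ln N\big).
$$
*Then, with probability at least $0.9$, each of*
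$$
\mathcal R(\hat q,\hat v),\qquad\|\hat q-q^*\|,\qquad\|\hat v-v^*\|,\qquad1-f(\hat q\cdot q^*)
$$
*is at most $\varepsilon$. The running time is $N\cdot\mathrm{poly}(m,n,d)$.*

*The same guarantee can be obtained with $N\cdot\mathrm{poly}(d,\ln m,\ln n,1/\varepsilon)$ calls to $\mathrm{VSTAT}(m')$, where $m'=m\cdot\mathrm{poly}(d,\ln m)$.*

The algorithm does not need to know $\theta$ or $\sigma$.

### 4.3. A matching lower bound

**Theorem 4.4.** *Let $0<\eta\le1$, let $n\ge n_0(\eta)$, and let $(\ln n)^{-1/2}\le r<1$. Let $\mathcal Q\subseteq S^{d-1}$ be any nonempty set. Consider (2.1) at any noise level, including $\sigma=0$. An algorithm making at most $T\ge1$ calls to $\mathrm{VSTAT}(m)$, $m\ge1$, must satisfy*
$$
T\ge\frac{N(\mathcal Q,(1+\eta)r)}{d\,n^{C/\eta^2}} \tag{4.3}
$$
*in each of the following cases.*

*(a) The dimension $d\ge8$ is even. For some fixed $\theta\in[0,\pi]$, the algorithm weakly learns all targets at angle $\theta$ whose query is within $1/n$ of $\mathcal Q$. The sample parameter satisfies*
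$$
m\le c\,n^{\tau(r)}/(\ln n)^4.
$$

*(b) The set $\mathcal Q$ spans at most $d/2$ dimensions. The algorithm weakly learns all targets with $q^*\in\mathcal Q$ and $v^*\perp q^*$. Moreover, $\ln(2T)\le cd$ and*
$$
m\le c\,d\,n^{\tau(r)}/\ln(2T).
$$

Part (a) holds separately at every angle, including max pooling. Part (b) also captures the factor $d$ in Theorem 4.3.

Some thickening is needed in (a). For a finite set of noiseless targets, one oracle function could test exact equality against half of them at once. Thickening by $1/n$ changes the upper bound only by a constant factor.

The two theorems initially involve different distances. The algorithm needs the query to be within $r$ of a center. The lower bound needs typical pairs of queries to be more than $\sqrt2\,r$ apart. The next lemma connects these conditions.

**Lemma 4.5.** *Let $q\sim\nu$ and $q'\sim\nu'$ be independent random vectors, with*
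$$
\mathbb P\big(\|q-q'\|\le\sqrt2\,r\big)\ge p.
$$
*For every integer $k\ge2$, one of $\nu,\nu'$ gives mass at least $p^{k^2}/(2k)$ to a ball of radius $\frac{k}{k-1}r$.*

The loss does not depend on the dimension. Since we only need $p$ to be inverse polynomial in $n$, it produces the polynomial denominator in (4.3).

### 4.4. Implications for unrestricted queries

**Corollary 4.6.** *Fix $0<s<1$. Let $n\to\infty$ with $d/\ln n\to\infty$, $d=n^{o(1)}$ and $\varepsilon=n^{-o(1)}$. Algorithm 1 with random starts attains accuracy $\varepsilon$, with probability at least $0.89$, from $n^{s+o(1)}$ bags in time*
$$
\Big(\frac{1+s}{2s}\Big)^{(1/2+o(1))d}.
$$
*At every fixed angle, weak learning from $\mathrm{VSTAT}(n^{s+o(1)})$ requires $\big(\frac{1+s}{2s}\big)^{(1/2-o(1))d}$ calls.*

For example, learning from about $\sqrt n$ bags costs about $(3/2)^{d/2}$. In this range of dimensions, no polynomial SQ algorithm saves a power of $n$.

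### 4.5. Implications for a decaying spectrum

**Corollary 4.7.** *Fix $\alpha>0$ and $B\ge2$. Let $n$ be large and $(\ln n)^2\le d\le n$. Suppose $\Sigma$ has eigenvalues $i^{-\alpha}$ and the query is $B$-bounded.*

1. *The guarantee of Theorem 4.3 is attained in time $\mathrm{poly}(n,1/\varepsilon)$ with*
$$
m=d\,(\ln n/\varepsilon)^C\exp\big(2B^2(\ln n)^{1-\alpha}\big).
$$
2. *If $\alpha<1$, then for every $a>0$ there is $c_{a,\alpha}>0$ such that, for large $n$, no algorithm making $n^a$ calls to $\mathrm{VSTAT}(m)$ weakly learns this class when*
$$
m\le d\exp\big(c_{a,\alpha}(\ln n)^{1-\alpha}\big).
$$

With unlimited time, $d\,\mathrm{polylog}\,n$ bags always suffice: apply Theorem 4.3 to the whole sphere with $r=(\ln n)^{-1/2}$. Corollary 4.7 shows that polynomial time also achieves this when $\alpha\ge1$, and that polynomial SQ algorithms cannot when $\alpha<1$. Any positive $\alpha$ already reduces the dependence on bag size to $n^{o(1)}$.

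## 5. Conclusion

For the Gaussian query-value model, the SQ cost of learning from few bags is governed by a covering number. A softmax pass extracts a signal of squared strength $n^{-\tau(r)}$ from a start at radius $r$. Queries separated by $\sqrt2\,r$ have correlation at most about the same size. Lemma 4.5 turns these two facts into matching bounds for arbitrary query classes.

The lower bounds apply to statistical query algorithms, and we do not prove hardness for all algorithms. They also leave a polynomial factor in the running time undetermined, which matters when $d$ is proportional to $\ln n$. Determining that factor, and extending the tradeoff to non-Gaussian or dependent instances, remain open.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $m,n,d$ | Number of bags, instances per bag, dimension |
| $q^*,v^*,\theta$ | Whitened query, whitened value, their angle |
| $\xi(q)$, $f$ | Active index, expected match fraction |
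| $\mathcal Q$, $N(\mathcal Q,r)$ | Query class, its covering number |
| $\mu$, $\tau(r)$ | $\sqrt{2\ln n}$, $\ r^2/(2-r^2)$ |
| $\lambda$, $S_u$ | Inverse temperature and pooled statistic in (2.2) |
| $\mathcal R$ | Squared prediction risk |
| $\Vert Y\Vert_{L^p}$ | $(\mathbb E\Vert Y\Vert^p)^{1/p}$ |

## Appendix B. Proofs

### B.1. Covering and matching

*Proof of Lemma 3.1.* Round the first $j$ coordinates of $q$ toward zero to multiples of $h=Bj^{-(1+\alpha)/2}$, and discard the others. The squared error is at most
$$
jh^2+B^2j^{-\alpha}=2B^2j^{-\alpha}.
$$
The rounded vector is $hz$, where $z\in\mathbb Z^j$ and $\sum_i(i/j)^\alpha z_i^2\le j$. The number of such vectors is at most
$$
e^j\prod_{i\le j}\sum_{z\in\mathbb Z}e^{-(i/j)^\alpha z^2}
\le e^j\prod_{i\le j}3(j/i)^{\alpha/2}
\le(3e^{1+\alpha/2})^j.
$$
Depth-first search lists them efficiently, because every feasible prefix extends by zeros.

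For the second claim, let $x$ be supported on coordinates $2,\dots,j+1$, with $\|x\|\le(j+1)^{-\alpha/2}$. Then $\sqrt{1-\|x\|^2}\,e_1+x\in\mathcal Q_{\alpha,B}$. A cover of these points projects to a cover of a $j$-dimensional ball. Comparing volumes finishes the proof. ∎

*Proof of Lemma 4.1.* Put $a_j=q\cdot x_j$ and $a'_j=q'\cdot x_j$. Let $\mathcal C=\{a:a_j-a_1\le0\text{ for all }j\}$, which has Gaussian measure $1/n$. By symmetry,
$$
f(\rho)=n\,\mathbb P(a\in\mathcal C,\ a'\in\mathcal C).
$$
For $i,j\ne1$, the covariance of $a_i-a_1$ and $a'_j-a'_1$ is $\rho$ or $2\rho$. Slepian's inequality [23] therefore gives monotonicity, and (4.1) gives the stated bound for $\rho\ge0$.

Since $1-\rho=\Delta^2/2$, these facts imply $f\le e^{-\Delta^2/4}$ for all $\rho$. Hence $1-f\ge\Delta^2/8$.

Let $M=\max_ja_j$, and let $D$ be the gap between the two largest scores. Since $\mathbb EM\le\mu$,
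$$
\mathbb P(D>g)=n\int\phi(t+g)\Phi(t)^{n-1}\,dt=\mathbb Ee^{-gM-g^2/2}\ge1-g\mu-g^2/2.
$$
A mismatch requires $D\le2\max_j|(q-q')\cdot x_j|$. The right side has mean at most $C\mu\Delta$. Taking $g=\sqrt\Delta$ and applying Markov's inequality gives the upper bound. ∎

### B.2. The upper bound

*Proof of Lemma 4.2.* Let $M'$ be the maximum of $n-1$ standard normals. For $a=q^*\cdot x$ and $b=\delta\cdot x$,
$$
g(x):=\mathbb E[y\mid x_1=x]=\cos\theta\,\mathbb E\max(a,M')+\sin\theta\,b\,\mathbb P(M'<a).
$$
Each summand in (2.2) is the Hessian in $w$ of $e^{w\cdot x_j-\|w\|^2/2}$ at $w=\lambda u$. A Gaussian change of variables therefore gives
$$
\mathbb E[yS_u]=n\,\nabla_w^2\,\mathbb Eg(x+w)\big|_{w=\lambda u}.
$$
Let $F(t)=\mathbb E\Phi(t-M')$. For an antiderivative $F_0$ of $F$,
$$
\mathbb Eg(x+w)=\cos\theta\,F_0(w\cdot q^*)+\sin\theta\,(w\cdot\delta)F(w\cdot q^*).
$$
Differentiating proves the formula, with
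$$
t=\lambda u\cdot q^*,\qquad\Gamma=nF'(t),\qquad\omega=\lambda(u\cdot\delta)F''(t)/F'(t).
$$

We have $\lambda\sqrt{1-r^2}\le t\le\mu/2$. The event $0\le M'\le\mu$ has probability at least $1/4$, and on it $|M'-t|\le\mu-t$. Thus
$$
F'(t)=\mathbb E\phi(M'-t)\ge\tfrac14\phi(\mu-t).
$$
The bound on $\Gamma$ now follows from the identity
$$
(\mu-\lambda\sqrt{1-r^2})^2+\lambda^2=\frac{\mu^2}{2-r^2}=(1+\tau(r))\ln n.
$$
Splitting according to whether $|M'-t|\le\mu$ gives
$$
|F''(t)|\le\mu F'(t)+\mu\phi(\mu)\le5\mu F'(t).
$$
Hence $|\omega|\le5\ln n$.

For the second moment, fix a unit vector $e$. The vector $S_ue$ is a sum of $n$ independent centered vectors. By another Gaussian change of variables, each has $L^p$ norm at most $C\mu^2\sqrt d\,e^{(p-1)\lambda^2/2}$ for $p=2,4$. Put $s=\mu^2\sqrt{dn}\,e^{\lambda^2/2}$. Since $e^{\lambda^2}\le\sqrt n$,
$$
\|S_ue\|_{L^2}\le Cs,\qquad\|S_ue\|_{L^4}\le Cns.
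$$
Now take $p=\lceil\ln n\rceil$. The bound $|y|\le\max_j|v^*\cdot x_j|+|Z|$ gives $\|y\|_{L^{4p}}\le C\mu$. By Hölder's inequality,
$$
\|yS_ue\|_{L^2}\le\|y\|_{L^{4p}}\,\|S_ue\|_{L^2}^{1-1/p}\,\|S_ue\|_{L^4}^{1/p}\le C\mu s.
$$
Squaring and maximizing over $e$ completes the proof. ∎

The validation step uses the following comparison between risk and parameter error.

**Lemma B.1.** *For unit vectors $q,v$, let $D=\|q-q^*\|+\|v-v^*\|$ and $\mathcal R=\mathcal R(q,v)$. Then*
$$
\mathcal R\le C\mu^3D^{1/4},\qquad D\le C\mu^2\mathcal R^{1/48}.
$$

*Proof.* Write $\xi=\xi(q)$, $\xi^*=\xi(q^*)$ and $p=\mathbb P(\xi\ne\xi^*)$. The prediction error is
$$
H=(v^*-v)\cdot x_{\xi^*}+v\cdot(x_{\xi^*}-x_\xi). \tag{B.1}
$$
The vector $x_{\xi^*}$ equals $Mq^*$ plus an independent standard Gaussian in $(q^*)^\perp$. The first term of (B.1) therefore has $L^2$ norm between $c\|v-v^*\|$ and $C\mu\|v-v^*\|$. The second has $L^2$ norm at most $C\mu p^{1/4}$. Lemma 4.1 gives the first claim.

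For the second claim we may assume $\mathcal R\le1$. Let $\Delta=\|q-q^*\|$, and suppose $\Delta>0$. Both vectors
$$
w=(q^*-q)/\Delta\pm(\Delta/2)v^*
$$
satisfy $w\cdot q^*\ge0$, $w\cdot q\le0$ and $\|w\|\le2$. Choose the sign so that $|w\cdot v^*|\ge\Delta/2$.

The translation $x_1\mapsto x_1+w/\mu$ maps the event $\mathcal E=\{\xi^*=1,\ \xi\ne1\}$ into itself. On this event it changes $H$ by at least $\Delta/(2\mu)$. The triangle inequality and a Gaussian change of variables give
$$
\frac{\Delta}{2\mu}\,\mathbb P(\mathcal E)\le\mathbb E\Big[|H|\big(1+e^{w\cdot x_1/\mu}\big)\mathbf 1_{\mathcal E}\Big].
$$
Sum the corresponding inequalities over the $n$ possible active indices. By Jensen's inequality,
$$
\mathbb Ee^{2\max_jw\cdot x_j/\mu}\le(ne^{2\mu^2})^{2/\mu^2}=e^5.
$$
Cauchy–Schwarz then yields $\Delta p\le C\mu\sqrt{\mathcal R}$. Since $p\ge\Delta^2/8$, we obtain
$$
\Delta^3\le C\mu\sqrt{\mathcal R},
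$$
which also holds when $\Delta=0$. Finally, (B.1) gives $\|v-v^*\|\le C\sqrt{\mathcal R}+C\mu p^{1/4}$. Substituting $p\le C\mu\sqrt\Delta$ proves the claim. ∎

*Proof of Theorem 4.3.* Fix an $r$-start $u$, and let $Y=yS_u$. Clipping a real number $x$ changes it by at most $x^2/K$. Spectral clipping therefore changes $\mathbb EY$ by at most $\|\mathbb EY^2\|/K$ in norm, and it does not increase $\mathbb EY^2$.

Let $\hat A$ be the average from Step 1 divided by $\Gamma$, and let $A=\mathbb EY/\Gamma$. By Lemma 4.2 and (4.2), with probability at least $0.95$,
$$
\iota:=\|\hat A-A\|\le C\mu^3\sqrt{\frac{d\ln d\cdot n^{\tau(r)}}{m}}\le\frac{\zeta^2}{16\ln n}. \tag{B.2}
$$

The matrix $A$ is supported on $\operatorname{span}(q^*,\delta)$, where its determinant is $-\sin^2\theta$. Thus all its eigenvalues other than the top and bottom ones vanish. Let $P$ be the projection onto $V_u^\perp$. Weyl's inequality gives $\|P\hat A\|\le\iota$, so $\|PA\|\le2\iota$.

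Since $A\delta=\sin\theta\,q^*$ and $A(q^*-\omega\delta)=v^*$,
$$
\sin\theta\,\|Pq^*\|\le2\iota,\qquad\|Pv^*\|\le12\iota\ln n.
$$
Also $|\cos\theta|\,\|Pq^*\|\le\|Pv^*\|+\sin\theta$. Using $|\cos\theta|+\sin\theta\ge1$, we get
$$
\|Pq^*\|^2\le\big(\|Pv^*\|+2\sin\theta\big)\|Pq^*\|\le16\iota\ln n.
$$
Both target vectors are therefore within $\zeta$ of $V_u$, and within $3\zeta$ of grid points. By Lemma B.1, some candidate has risk at most $C\mu^3\zeta^{1/4}$.

There are $O(N/\zeta^2)$ candidates, all independent of the second half of the data. Each squared loss has mean $\sigma^2+\mathcal R$ and sub-exponential norm $O(\mu^2)$. By the scalar Bernstein inequality and a union bound, all empirical losses are within $\zeta$ of their means with probability at least $0.95$. The selected pair then has risk at most $C\mu^3\zeta^{1/4}$. For large enough $C_0$, Lemmas B.1 and 4.1 give all four conclusions. The running time follows from the description of the algorithm.

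For the oracle version, we use the dyadic decomposition of [12]. Suppose a scalar statistic has second moment at most $s^2$. Split its positive and negative parts at the levels $2^is$, up to $s\sqrt{m'}$. After rescaling, one call to $\mathrm{VSTAT}(m')$ estimates the mean of each piece to within $Cs/\sqrt{m'}$. The discarded tail obeys the same bound, so the total error is $Cs\ln m'/\sqrt{m'}$. Apply this to the $d^2$ entries of $Y$ and to the candidate losses. For $m'=m\cdot\mathrm{poly}(d,\ln m)$, both (B.2) and the validation bound hold. ∎

### B.3. Tools for the lower bound

*Proof of Lemma 4.5.* Draw $q_1,\dots,q_k\sim\nu$ and $q'_1,\dots,q'_k\sim\nu'$ independently. Two applications of Jensen's inequality, as in the Kővári–Sós–Turán argument, show that all $k^2$ cross pairs are within $\sqrt2\,r$ with probability at least $p^{k^2}$.

Let $\bar q,\bar q'$ be the sample means. On that event,
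$$
\frac1k\sum_i\|q_i-\bar q\|^2+\frac1k\sum_j\|q'_j-\bar q'\|^2\le\frac1{k^2}\sum_{i,j}\|q_i-q'_j\|^2\le2r^2.
$$
Hence one of the $2k$ points is within $r$ of its own sample mean. By exchangeability, after possibly swapping $\nu$ and $\nu'$,
$$
\mathbb P(\|q_1-\bar q\|\le r)\ge p^{k^2}/(2k).
$$
If $z$ is the mean of $q_2,\dots,q_k$, then $q_1-\bar q=\frac{k-1}{k}(q_1-z)$. Since $z$ is independent of $q_1$, some fixed value of $z$ is the required center. ∎

The next lemma is the usual greedy covering argument.

**Lemma B.2.** *Let $N=N(\mathcal Q,r_1+1/n)$. There is a finitely supported probability measure on $\mathcal Q$ that gives mass at most $\kappa=2d\ln(3n)/N$ to every ball of radius $r_1$.*

*Proof.* We may assume $\kappa<1$, so $N\ge2$. Take a $1/n$-net in $\mathcal Q$ with at most $(3n)^d$ points. If the claim fails, every nonempty subset of the net has more than a fraction $\kappa$ of its points in one ball of radius $r_1$. Removing such balls repeatedly exhausts the net in $\lceil N/2\rceil<N$ steps. Enlarging the balls by $1/n$ then contradicts the definition of $N$. ∎

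We may assume $\sigma=0$ in the lower bound. Indeed, averaging an oracle function over the label noise preserves both its range and its mean.

Let $\pi$ be a prior on targets at a fixed angle. All these targets have the same label distribution. Let $P_0$ be the law under which the bag and the label are independent, with their correct marginals. For a distribution $\nu$ on targets, let $P_\nu$ be the corresponding mixture law of one labeled bag. The following is the argument of [13], in the form we need.

**Lemma B.3.** *Let $\gamma=1/(6T)$. Suppose every set $A$ with $\pi(A)\ge\gamma$ carries a probability measure $\nu$ satisfying*
$$
\chi^2(P_\nu\|P_0)\le1/(8m).
$$
*Then no algorithm making $T$ calls to $\mathrm{VSTAT}(m)$ weakly learns the support of $\pi$.*

*Proof.* Fix the algorithm's randomness, and consider its run when every function $\varphi$ receives the answer $p_0=\mathbb E_{P_0}\varphi$. If this answer is illegal for a target with true mean $p$, then
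$$
\operatorname{Var}_{P_0}\varphi\le p_0(1-p_0)\le p(1-p)+|p-p_0|<2m(p-p_0)^2.
$$
On the other hand, Cauchy–Schwarz gives
$$
|\mathbb E_{P_\nu}\varphi-p_0|^2\le\chi^2(P_\nu\|P_0)\operatorname{Var}_{P_0}\varphi.
$$
So the targets for which the answer is illegal and $p>p_0$ have prior mass less than $\gamma$. The same holds for $p<p_0$.

Let $\hat h$ be the output of this run. A constant output, or one with infinite second moment, fails for every target. Otherwise, apply the last inequality to the product of the standardized versions of $\hat h(X)$ and $y$. It shows that the targets with $\operatorname{corr}(\hat h,y)\ge1/2$ have mass less than $\gamma$. Every other target satisfies $\mathcal R(\hat h)\ge\frac34\operatorname{Var}y$.

Let the oracle return $p_0$ whenever this is legal. The success probability, averaged over $\pi$ and the algorithm's randomness, is then at most $(2T+1)\gamma\le1/2$. ∎

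### B.4. Correlation between two targets

Let $d$ be even, and fix an orthogonal matrix $J$ with $J^2=-I$. To each query $q$ attach the value
$$
v=e^{\theta J}q=\cos\theta\,q+\sin\theta\,Jq.
$$
Define the overlap
$$
\varrho(q,q')=\max_{\vartheta}\ q\cdot e^{\vartheta J}q'\in[0,1].
$$

**Lemma B.4.** *There is a nondecreasing function $\chi:[0,1)\to[0,\infty)$, extended by $\chi(1)=\infty$, such that every distribution $\nu$ on these targets satisfies*
$$
\chi^2(P_\nu\|P_0)\le\mathbb E_{\nu\times\nu}\,\chi(\varrho(q,q')).
$$
*For large $n$ and $(\ln n)^{-1/2}\le r<1$,*
$$
\chi(\rho)\le\frac{Cn}{(1-\rho)^2},\qquad
\chi(1-r^2)\le C(\ln n)^4n^{-\tau(r)}.
$$

*Proof.* Let $W=(q,Jq)$. We reveal the two-dimensional label $z=W^Tx_{\xi(q)}$. This determines $y$, so revealing it can only increase the divergence. Its density at $z=(t,b)$ is
$$
p(z)=n\phi(t)\Phi(t)^{n-1}\phi(b).
$$

For $0\le s<1$, generate the label from $\sqrt sX+\sqrt{1-s}X'$, where $X'$ is an independent bag. Let $L^s(XW,z)$ be the resulting likelihood ratio with respect to the product law. Define
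$$
\chi(s)=\|L^s\|_{L^2}^2-1,
$$
which is finite by the calculation below.

By the semigroup property of Gaussian smoothing, the Hermite expansion in $XW$ has the form $L^s=1+\sum_{\ell\ge1}s^{\ell/2}L_\ell$. Thus $\chi(s)=\sum_{\ell\ge1}s^\ell\|L_\ell\|_{L^2}^2$ is nondecreasing.

For two targets, $W^TW'$ is $\varrho$ times a rotation. Applying Cauchy–Schwarz in each degree gives
$$
\big\langle L^s(XW,z),L^s(XW',z)\big\rangle-1\le\sum_{\ell\ge1}(s\varrho)^\ell\|L_\ell\|_{L^2}^2\le\chi(\varrho).
$$
Average over $\nu\times\nu$ and let $s\uparrow1$. The smoothed laws converge weakly, and $\chi^2$ is weakly lower semicontinuous. This proves the first claim.

We now compute $\chi(\rho)$. We have
$$
1+\chi(\rho)=\int\frac{p_\rho(z,z)}{p(z)}\,dz,
$$
where $p_\rho$ is the continuous joint density of the labels of two bags with entrywise correlation $\rho$.

Put $\beta^2=(1-\rho)/(1+\rho)$. For standard normals $a,a'$ with correlation $\rho$, set
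$$
\Phi_\rho(t)=\mathbb P(a\le t,\ a'\le t),\qquad G(t)=\Phi_\rho(t)/\Phi(t).
$$
Their joint density at $(t,t)$ is $\phi(t)\phi(\beta t)/\sqrt{1-\rho^2}$. Separating the cases in which the active indices agree and differ gives
$$
p_\rho(z,z)=\frac{n\phi(t)\phi(\beta t)\phi(b)\phi(\beta b)}{1-\rho^2}\Phi_\rho(t)^{n-1}
+n(n-1)\phi(t)^2\phi(b)^2\Phi(\beta t)^2\Phi_\rho(t)^{n-2}.
$$
Integrating out $b$, we obtain $1+\chi(\rho)=I_1+I_2$, where
$$
I_1=\frac1{(1-\rho)^2}\int\beta\phi(\beta t)G(t)^{n-1}\,dt,\qquad
I_2=(n-1)\int\frac{\phi(t)}{\Phi(t)}\Phi(\beta t)^2G(t)^{n-2}\,dt.
$$
Since $\phi(t)/\Phi(t)\le1+|t|$ for $t\le0$,
$$
\int\frac{\phi(t)}{\Phi(t)}\Phi(\beta t)\,dt\le C/\beta^2. \tag{B.3}
$$
Together with $G\le1$, this proves the first bound on $\chi$.

For the second bound, note that $\Phi_\rho'(t)=2\phi(t)\Phi(\beta t)$. It follows that
$$
G(t)\le2\Phi(\beta t),\qquad G'(t)=\frac{\phi(t)}{\Phi(t)}\big(2\Phi(\beta t)-G(t)\big).
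$$
Hence $G$ increases from $0$ to $1$. Subtracting $\int(G^{n-1})'\,dt=1$ from $I_2$ gives
$$
I_2-1=(n-1)\int\frac{\phi(t)}{\Phi(t)}G(t)^{n-2}\big[\bar\Phi(\beta t)^2-(1-G(t))\big]\,dt. \tag{B.4}
$$
For $t\ge1$ we also have
$$
1-G(t)\ge\Phi(t)-\Phi_\rho(t)=\int_t^\infty\phi(x)\big(2\Phi(\beta x)-1\big)\,dx\ge\frac\beta2\bar\Phi(t).
$$

Take $\rho=1-r^2$, so that $\beta^2=\tau(r)\ge1/(2\ln n)$. Define $t_0$ by
$$
\bar\Phi(t_0)=\frac{20\ln n}{\beta n}.
$$
For large $n$ we have $1\le t_0\le\mu$, and $G(t)^{n-3}\le n^{-5}$ whenever $t\le t_0$. Split the integrals at $t_0$. Using (B.3), (B.4) and $G\le2\Phi(\beta t)$ gives
$$
I_1\le r^{-4}\big(n^{-5}+\bar\Phi(\beta t_0)\big),\qquad
I_2-1\le Cn^{-4}\ln n+2n\bar\Phi(t_0)\bar\Phi(\beta t_0).
$$
Finally, Mills' inequality gives $e^{-t_0^2/2}\le Ct_0\bar\Phi(t_0)\le C(\ln n)^2/n$. Therefore
$$
\bar\Phi(\beta t_0)\le e^{-\beta^2t_0^2/2}\le C(\ln n)^2n^{-\tau(r)}.
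$$
Substitution proves the second bound. ∎

### B.5. Proof of Theorem 4.4

Suppose (4.3) fails. Set
$$
k=\lceil2/\eta\rceil+1,\qquad r_1=(1+\eta)r-1/n,\qquad\gamma=1/(6T).
$$
Let $\pi_0$ and $\kappa$ be given by Lemma B.2. For a sufficiently large constant $C$ in (4.3), and for $n\ge n_0(\eta)$,
$$
\frac\kappa\gamma\le\frac{n^{-8k^2}}{4k},\qquad
r_1\ge\frac{k}{k-1}\Big(r+\frac1n\Big)+\frac1n\ge\frac4n. \tag{B.5}
$$
We verify the hypothesis of Lemma B.3 in each case.

**Case (a).** Draw $q_0\sim\pi_0$ and an independent vector $g$ uniform in the unit ball. Let $q$ be the normalization of $q_0+g/(2n)$, and let $v=e^{\theta J}q$. This defines the prior $\pi$, and $\|q-q_0\|\le1/n$.

Given $A$ with $\pi(A)\ge\gamma$, take $\nu=\pi(\cdot\mid A)$. For independent $q,q'\sim\nu$, put $\Delta=\sqrt{1-\varrho^2}$. This is the distance from $q'$ to the plane spanned by $q$ and $Jq$. Lemma B.4 gives $\chi(\varrho)\le Cn\Delta^{-4}$. We divide the pairs into three groups.

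*Pairs with $\varrho\le1-r^2$.* By Lemma B.4, their contribution to $\mathbb E\chi(\varrho)$ is at most $C(\ln n)^4n^{-\tau(r)}$.

*Pairs with $\varrho>1-r^2$ and $\Delta>1/n$.* Let $p$ be their probability. For each such pair, some $\vartheta$ satisfies $\|q-e^{\vartheta J}q'\|\le\sqrt2\,r$. Rounding $\vartheta$ to one of $7n$ equally spaced angles shows that a fixed rotation $O$ satisfies
$$
\mathbb P\big(\|q-Oq'\|\le\sqrt2(r+1/n)\big)\ge p/(7n).
$$
The law of $Oq'$ is an isometric image of $\nu$. Lemma 4.5 therefore gives a ball of radius $\frac{k}{k-1}(r+1/n)$ with $\nu$-mass at least $(p/7n)^{k^2}/(2k)$.

By (B.5), this mass is at most $\kappa/\gamma$, and hence $p\le7n^{-7}$. Since $\chi\le Cn^5$ on this group, its contribution is at most $Cn^{-2}$.

*Pairs with $\Delta\le1/n$.* Fix $q$ and draw $q'$ from $\pi$. The event $\Delta\le1/n$ requires $q'_0$ to be within $3/n$ of the unit circle in $\operatorname{span}(q,Jq)$. This neighborhood is covered by $7n$ balls of radius $4/n$, so its $\pi_0$-mass is at most $7n\kappa$.

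Let $P$ project onto the orthogonal complement of that plane. Then $\Delta\ge\frac12\|Pq'_0+Pg'/(2n)\|$. Anderson's inequality says that, under a symmetric log-concave law, a ball has the greatest mass when centered at the origin. Applied to $Pg'$, it gives
$$
\mathbb E[\Delta^{-4}\mid q'_0]\le Cn^4\,\mathbb E\|Pg'\|^{-4}\le Cn^4.
$$
The last step uses $\|Pg'\|^2\sim\mathrm{Beta}((d-2)/2,2)$ and $d\ge8$. Since $\nu\le\pi/\gamma$, this group contributes at most $Cn^6\kappa/\gamma\le Cn^{-2}$.

Adding the three contributions gives
$$
\chi^2(P_\nu\|P_0)\le C(\ln n)^4n^{-\tau(r)}\le1/(8m).
$$
Lemma B.3 now contradicts weak learning.

**Case (b).** Draw $q\sim\pi_0$. Independently, draw $v$ uniformly from the unit sphere of $\operatorname{span}(\mathcal Q)^\perp$, which has dimension $d'\ge d/2$. The assumption $\ln(2T)\le cd$ ensures that $d$ exceeds any required absolute constant.

Given $A$ with $\pi(A)\ge\gamma$, discard those $q$ whose section $\{v:(q,v)\in A\}$ has measure less than $\gamma/2$. The remaining set has mass at least $\gamma/2$. Let $\nu$ be $\pi$ conditioned on it.

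Smooth the label to $\sqrt s\,y+\sqrt{1-s}Z$, with $0<s<1$. Its marginal remains standard normal. For two targets, put $w=v\cdot v'$ and condition on their active indices, which are independent of the value coordinates. The inner product of their likelihood ratios is $1$ if the indices differ, and $1/(1-sw)$ if they agree. The smoothed divergence is therefore
$$
\mathbb E_{\nu\times\nu}\Big[f(q\cdot q')\,\frac{sw}{1-sw}\Big]. \tag{B.6}
$$

Given $q,q'$, the values are independent, and each has density at most $2/\gamma$ with respect to uniform measure. Under uniform measure, $\mathbb Ee^{d'(v\cdot e)^2/4}\le\sqrt2$ for every unit vector $e$. Jensen's inequality thus gives
$$
\mathbb E[(v\cdot e)^2\mid q]\le C\ln(2T)/d.
$$
The same bound follows for $|\mathbb E[w\mid q,q']|$ and $\mathbb E[w^2\mid q,q']$.

A coordinate of a uniform unit vector has density at most $C\sqrt{d'}(1-w^2)^{(d'-3)/2}$. For an absolute constant $c_1>0$, it follows that
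$$
\mathbb E\Big[\frac{\mathbf 1\{|w|>1/2\}}{1-|w|}\,\Big|\,q,q'\Big]\le CTe^{-c_1d}\le C/d,
$$
provided the constant $c$ in the theorem is small enough. Since
$$
\frac{sw}{1-sw}\le sw+\frac{w^2}{1-|w|},
$$
the expression (B.6) is at most $Cd^{-1}\ln(2T)\,\mathbb Ef(q\cdot q')$.

The query marginal of $\nu$ gives mass at most $2\kappa/\gamma$ to every ball of radius $r_1$. Lemma 4.5 and (B.5) imply
$$
\mathbb P(\|q-q'\|\le\sqrt2\,r)\le n^{-8}.
$$
By Lemma 4.1, $\mathbb Ef(q\cdot q')\le2n^{-\tau(r)}$. Letting $s\uparrow1$ gives
$$
\chi^2(P_\nu\|P_0)\le\frac{C\ln(2T)}{d\,n^{\tau(r)}}\le\frac1{8m}.
$$
Lemma B.3 again contradicts weak learning. ∎

### B.6. The corollaries

*Proof of Corollary 4.6.* Take $r^2=2s/(1+s)$, so that $\tau(r)=s$. The upper bound follows from Theorem 4.3 with the random starts of Section 3.1. All polynomial factors are $e^{o(d)}$.

For the lower bound, fix $r'\in(r,1)$ and $\eta\in(0,1]$ with $(1+\eta)r'<1$. For large $n$, Theorem 4.4(a) applies at radius $r'$. Together with (3.1), it gives
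$$
\ln T\ge(d-1)\ln\frac1{(1+\eta)r'}-o(d).
$$
Now let $r'\downarrow r$ and $\eta\downarrow0$. If $d$ is odd, restrict the targets to $d-1$ coordinates and average each oracle function over the unused coordinate. ∎

*Proof of Corollary 4.7.* For the upper bound, use Lemma 3.1 with $j=\lceil\ln n\rceil$. The cover has polynomial size, and its radius satisfies
$$
\tau(r)\le r^2\le2B^2(\ln n)^{-\alpha}.
$$
Theorem 4.3 gives the claim.

For the lower bound, take $j=\lceil C_a\ln n\rceil$, where $C_a$ is a sufficiently large constant depending on $a$. Let $\mathcal Q$ be the subset in Lemma 3.1(2), and set
$$
\eta=1,\qquad r=\frac{(j+1)^{-\alpha/2}}{2e}.
$$
For large $n$ we have $j+1\le d/2$ and $\ln(2n^a)\le cd$. Since $\alpha<1$, we also have $r\ge(\ln n)^{-1/2}$.

The right side of (4.3) is at least $e^j/(d\,n^C)>n^a$. By Theorem 4.4(b), weak learning with $n^a$ calls therefore requires
$$
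m>\frac{c\,d\,n^{\tau(r)}}{\ln(2n^a)}\ge d\exp\big(c_{a,\alpha}(\ln n)^{1-\alpha}\big),
$$
where the last inequality uses $\tau(r)\ge r^2/2$. ∎

## References

1. K. K. Agrawal, A. K. Mondal, A. Ghosh and B. Richards, *α-ReQ: Assessing representation quality in self-supervised learning by measuring eigenspectrum decay*, NeurIPS, 2022.
2. N. Alon, M. Krivelevich and B. Sudakov, *Finding a large hidden clique in a random graph*, Random Structures & Algorithms, 1998.
3. A. Andoni, P. Indyk, H. L. Nguyen and I. Razenshteyn, *Beyond locality-sensitive hashing*, SODA, 2014.
4. A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein and I. Zadik, *The Franz–Parisi criterion and computational trade-offs in high dimensional statistics*, NeurIPS, 2022.
5. A. Blum and A. Kalai, *A note on learning from multiple-instance examples*, Machine Learning, 1998.
6. S. Chatterjee, *Superconcentration and Related Topics*, Springer, 2014.
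7. A. Damian, L. Pillaud-Vivien, J. D. Lee and J. Bruna, *Computational-statistical gaps in Gaussian single-index models*, COLT, 2024.
8. I. Diakonikolas, D. M. Kane and A. Stewart, *Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures*, FOCS, 2017.
9. T. G. Dietterich, R. H. Lathrop and T. Lozano-Pérez, *Solving the multiple instance problem with axis-parallel rectangles*, Artificial Intelligence, 1997.
10. Y. Ding, D. Kunisky, A. S. Wein and A. S. Bandeira, *Subexponential-time algorithms for sparse PCA*, Foundations of Computational Mathematics, 2024.
11. O. Duranthon, P. Marion, C. Boyer, B. Loureiro and L. Zdeborová, *Statistical advantage of softmax attention: Insights from single-location regression*, arXiv:2509.21936.
12. V. Feldman, *Dealing with range anxiety in mean estimation via statistical queries*, ALT, 2017.
13. V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao, *Statistical algorithms and a lower bound for detecting planted cliques*, Journal of the ACM, 2017.
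14. A. Gupta and R. Saket, *Learning algorithms for multiple instance regression*, UAI, 2025.
15. M. Ilse, J. Tomczak and M. Welling, *Attention-based deep multiple instance learning*, ICML, 2018.
16. E. Levien, *EM-based iterations for multiple instance learning on a query-value model*, arXiv:2607.17404.
17. E. Levien and T. GrandPre, *Phase transitions in learning driven by extremal data*, arXiv:2610.29531.
18. K.-C. Li, *On principal Hessian directions for data visualization and dimension reduction*, Journal of the American Statistical Association, 1992.
19. O. Maron and T. Lozano-Pérez, *A framework for multiple-instance learning*, Advances in Neural Information Processing Systems 10, 1998.
20. S. Minsker, *Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries*, Annals of Statistics, 2018.
21. S. Sabato and N. Tishby, *Multi-instance learning with any hypothesis class*, Journal of Machine Learning Research, 2012.
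22. E. Troiani, H. Cui, Y. Dandi, F. Krzakala and L. Zdeborová, *Fundamental limits of learning in sequence multi-index models and deep attention networks*, arXiv:2502.00901.
23. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
24. M. Widrich et al., *Modern Hopfield networks and attention for immune repertoire classification*, NeurIPS, 2020.
25. Q. Zhang and S. A. Goldman, *EM-DD: An improved multiple-instance learning technique*, NIPS, 2001.

*Correction.* In the sentence following Lemma 4.1, the bound should read $n^{-\tau(r)}$. The lemma and all proofs use the correct sign.
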